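\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\title{Worst-case low-rank fine-tuning in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank fine-tuning adapts a pre-trained network by adding a matrix of small rank to its weights. Dayi and Chen proved that online SGD learns such a perturbation beyond the kernel regime when the inputs are Gaussian and the perturbation has rank one, has random signs, and is orthogonal to all pre-trained features. They asked what is possible in the worst case.

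We give a polynomial-time algorithm for two-layer ReLU networks and adversarial perturbations of any constant rank. The perturbation may be large and may lie in the span of the features. The width may exceed the dimension $d$, the labels may be noisy, and the inputs come from an unknown, slightly smoothed distribution. We require that a few nondegenerate neurons carry the perturbation redundantly. In the rank-one model of Dayi and Chen, two such neurons suffice and all the others are arbitrary. The sample complexity is linear in $d$. For Gaussian inputs, no biases and pre-trained features in general position, we learn \emph{every} perturbation of constant rank in polynomial time, although correlational statistical query algorithms need superpolynomial time already at rank one.

The algorithm raises the labels to a power of at most $r+1$, where $r$ is the rank. This creates frequencies at which the unknown perturbation cancels, and the Fourier coefficients at those frequencies reveal the teacher's features.
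\end{abstract}

\section{Introduction}

Low-Rank Adaptation (LoRA) \cite{lora} replaces a pre-trained weight matrix $W\in\R^{k\times d}$ by $W+\Delta$, where $\Delta$ has small rank $r$. This cuts the number of unknowns from $dk$ to $O(r(d+k))$, which clearly helps statistically. It is much less clear that it helps computationally, because even a rank-one matrix can move every neuron far from where it started.

Small perturbations can be studied by linearizing the network \cite{malladi,jang}. For larger ones, Dayi and Chen \cite{DC} introduced a student-teacher model and showed that online SGD succeeds in $dk^{O(1)}$ steps. Their inputs are Gaussian, and $\Delta=\xi cu^\top$, where $c$ is a normalized random sign vector and $u$ is orthogonal to every row of $W$. The last condition cannot hold once the features span $\R^d$, as they typically do when $k\ge d$. They conjectured that $c$ need not be random. They also asked about non-orthogonal perturbations, higher rank, general algorithms with sample complexity linear in $d$, and the worst-case complexity of the problem. These lead to one question:
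\begin{center}
\emph{Does low rank make fine-tuning tractable when the perturbation is adversarial\\ and the input distribution is unknown?}
\end{center}
We show that for ReLU networks it does, under a nondegeneracy condition on a few neurons.

\subsection{Problem formulation}

The learner is given the first layer $W\in\R^{k\times d}$ of a base model, with rows $w_j$. Let $\sigma(z)=\max(z,0)$. The teacher model is
\begin{equation}\label{eq:teacher}
f^*(x)=\sum_{j=1}^k\lambda_j\sigma(h_j),\qquad h_j=\ip{v_j}{x}+b_j,\qquad v_j=w_j+\Delta_j ,
\end{equation}
where the matrix $\Delta$ with rows $\Delta_j$ has rank at most $r$, and $r\ge1$. The matrix $\Delta$, the output weights $\lambda$ and the biases $b$ are all unknown. The learner sees independent examples $(x,y)$ with $y=f^*(x)+\zeta$. It must output $\hat f$ for which $\norm{\hat f-f^*}\triangleq\E[(\hat f(x)-f^*(x))^2]^{1/2}$ is small. We regard $r$ as a constant.

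\subsection{Our contributions}

\subsubsection{Assumptions}

One integer $N$, known to the learner, bounds all parameters other than $d$ and $r$. Every condition below becomes weaker as $N$ grows.

\begin{assumption}[Normalization]\label{as:norm}
We have $k\le N$, $\norm{\lambda}_1\le1$, and $\norm{w_j},\norm{v_j},|b_j|\le1$ for all $j$.
\end{assumption}

\begin{assumption}[Smoothed inputs]\label{as:smooth}
We have $x=x_0+\rho g$, where $1/N\le\rho\le1$, $g\sim\mathcal N(0,I_d)$, and $x_0,g,\zeta$ are independent. Moreover $\E\zeta=0$, $\E e^{\zeta^2}\le2$, and $\E e^{\ip a{x_0}^2}\le2$ for all unit vectors $a$.
\end{assumption}

Since $\sigma$ is homogeneous, any instance with polynomially bounded parameters can be rescaled to satisfy Assumption~\ref{as:norm}. In particular, $\Delta$ may be polynomially larger than $W$. The learner does not know $\rho$ or the laws of $x_0$ and $\zeta$. Standard Gaussian inputs are the case $x_0=0$, $\rho=1$.

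\begin{definition}[Anchors]\label{def:anchor}
A set $S\subseteq[k]$ is an \emph{anchor set} if
\begin{enumerate}
\item[(i)] $|\lambda_j|\ge1/N$ for every $j\in S$;
\item[(ii)] for every $j\in S$, the feature $v_j$ is at distance at least $1/N$ from the span of any $2r+1$ or fewer other teacher features;
\item[(iii)] for every $I\subseteq S$ with $1\le|I|\le r+1$, the density $q_I$ of $h_I\triangleq(h_j)_{j\in I}$ satisfies $q_I(0)\ge1/N$.
\end{enumerate}
A neuron $j\in[k]$ is \emph{spanned} by $S$ if $\Delta_j=\sum_{l\in S\setminus\{j\}}\beta_l\Delta_l$ for some $\beta$ with $\norm\beta_1\le N$.
\end{definition}

\begin{assumption}[Redundancy]\label{as:span}
There is an anchor set that spans every neuron.
\end{assumption}

The learner is not told the anchor set. Condition (ii) passes from $W$ to the teacher whenever the rows of $\Delta$ are orthogonal to those of $W$, by projecting onto the row space of $W$. If $W$ is in general position, then no perturbation can destroy (ii) for more than $O(r^2)$ neurons (Lemma~\ref{lem:bad}). Condition (iii) says that the data visit the places where the anchors' activation boundaries meet. Without biases it holds for every centered log-concave $x_0$, and for every $x_0$ when $\rho$ is constant (Lemma~\ref{lem:cover}).

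In the model of \cite{DC}, the rows of $\Delta$ agree up to sign. Any two anchors then satisfy Assumption~\ref{as:span}, whatever the signs are. The other $k-2$ neurons may be parallel, cancel one another, or have tiny weights.

\subsubsection{Learning algorithm}\label{sec:alg}

Set $T=N^{600r}$ and $R=T^3$. For $\theta\in\R^d$ and a scalar, vector or matrix function $\psi$, let
\[
M_p(\theta,\psi)\triangleq\E\bigl[y^p\,e^{\ii\ip\theta x}\,\psi(x)\bigr].
\]
Let $\hat M_p$ be the corresponding empirical average, with labels of magnitude above $R$ replaced by zero. For unit vectors write $d_\pm(a,a')=\min(\norm{a-a'},\norm{a+a'})$. Each step uses a fresh batch of examples.

\begin{enumerate}
\item \textbf{Find subspaces.} Enumerate the nonempty sets $I\subseteq[k]$ of size $p\le\min(r+1,d)$ and the vectors $t\in(\frac1R\mathbb Z)^I$ with $R\le|t_j|\le R^{2r+2}$. Put $\theta=\sum_{j\in I}t_jw_j$. Unless $\hat M_p(\theta,1)=0$, form
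\[
\hat x=\frac{\hat M_p(\theta,x)}{\hat M_p(\theta,1)},\qquad
\hat\Sigma=\operatorname{Re}\Bigl(\frac{\hat M_p(\theta,xx^\top)}{\hat M_p(\theta,1)}-\hat x\hat x^\top\Bigr).
\]
Let $\hat L$ be spanned by eigenvectors for the $p$ smallest eigenvalues of $\hat\Sigma$. Add a $\frac12T^{-2}$-net of the unit sphere of $\hat L$ to a list of candidates.

\item \textbf{Test directions.} Accept a candidate $a$ if $|\hat M_1(Ta,1)|\ge T^{-3}$. Let $\mathcal U$ be a maximal set of accepted candidates whose pairwise $d_\pm$-distances exceed $3T^{-1/2}$.

\item \textbf{Fit the teacher.} Consider the vectors $v$ with $\norm v\le2$ that are sums of at most $2r+1$ terms $\gamma z$, where $z\in\mathcal U\cup\{w_1,\dots,w_k\}$ and $\gamma\in[-N,N]\cap N^{-3}\mathbb Z$. Let $\mathcal D$ consist of the functions $\sigma(\ip vx+b)$ for these $v$ and for $b\in[-1,1]\cap N^{-3}\mathbb Z$. Output the least-squares fit $\hat f$ among combinations of $\mathcal D$ whose coefficients have $\ell_1$ norm at most one.
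\end{enumerate}

\subsubsection{Statement of results}

\paragraph{Unknown input distributions.} Our main result is that this algorithm succeeds.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Under Assumptions~\ref{as:norm}--\ref{as:span}, the teacher can be learned to error $\varepsilon$ from $d\cdot(N/\varepsilon)^{O(r^3)}$ examples, in time polynomial in that number. Without Assumption~\ref{as:span}, the algorithm still recovers the directions of all but at most $r$ anchors.
\end{theorem}

To our knowledge, this is the first polynomial-time guarantee for large low-rank perturbations under an unknown input distribution.

\paragraph{Arbitrary perturbations.} For Gaussian inputs we can move the whole hypothesis onto the base model, where the learner can check it.

\begin{theorem}[Informal, see Theorem~\ref{thm:gauss}]
Suppose the inputs are Gaussian, there are no biases, and any $2(r+1)^2$ rows of $W$ are linearly independent with margin $\kappa$. Then for every $\Delta$ of rank at most $r$ and every $\lambda$, the teacher can be learned in time $(dk/\kappa\varepsilon)^{\operatorname{poly}(r)}$.
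\end{theorem}

\paragraph{Separation from correlational queries.} Noisy gradient descent on the squared loss is usually modeled by correlational statistical queries (CSQs). No such algorithm achieves these guarantees.

\begin{theorem}[Informal, see Theorem~\ref{thm:csq}]
There is a base model in general position for which CSQ algorithms have complexity $e^{\Omega(\sqrt k)}$, even for orthogonal rank-one perturbations of norm one with $c$ known.
\end{theorem}

So for ReLU the conjecture of \cite{DC} holds as soon as there are two anchors, but noisy gradient descent on the squared loss need not succeed. The hard base model violates the angular separation assumed in \cite{DC}, which is incomparable with our conditions. Unlike that work, we treat only the ReLU activation. Our exponents are large, and $\hat f$ can be wider than the teacher.

\begin{remark}[What cannot be removed]
Li, Zadik and Zampetakis \cite{LZZ} consider polynomial-size ReLU networks whose features are all parallel, with Gaussian inputs and inverse-polynomial Gaussian label noise. They show that learning these in polynomial time would give a polynomial-time quantum algorithm approximating GapSVP within polynomial factors. Such a network is a rank-one perturbation of $W=0$, so Assumption~\ref{as:span} cannot simply be dropped. Adding two neurons on fresh coordinates gives a teacher that is just as hard from scratch and has two anchors. Hence the knowledge of $W$ cannot be dropped either.
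\end{remark}

\subsection{Related work}

\paragraph{Parameter-efficient fine-tuning.} The closest work is \cite{DC}, whose model we extend. Other analyses beyond the kernel regime treat spectral initialization of LoRA \cite{loraone}, single-index teachers \cite{NLB}, a solvable attention model \cite{DBZ}, and the addition of one neuron to an orthonormal ReLU network \cite{BF}. These describe particular training procedures on structured instances. We ask instead what any efficient algorithm can do.

\paragraph{Learning two-layer networks from scratch.} For Gaussian inputs, polynomial-time algorithms are known when low-order tensor powers of the features are robustly independent \cite{JSA,ATV}. They were recently obtained for positive output weights \cite{DDWZ,Zheng} and for few negative ones \cite{fewneg}. The instances of Theorem~\ref{thm:csq} meet none of these conditions. General bias-free networks can be learned in time $(dk/\varepsilon)^{\operatorname{poly}(k)}$ \cite{CN,DK}, and our Lemma~\ref{lem:narrow} is a version of that argument. Work on other input laws estimates score functions \cite{GMOV}, or uses symmetry and vector-valued outputs \cite{GKLW}. Our lower bound adapts the alternating-sign construction of \cite{DKKZ}; see also \cite{GGJKK}.

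\paragraph{Label transformations and Fourier methods.} Transforming the labels is a known way around CSQ barriers \cite{CM,CKM,DPLB}, and \cite{NLB} shows that squaring them can help LoRA on a single neuron. In those works the transformation exposes a low-degree signal. We use it to create a high-frequency signal at a location that can be computed from $W$. The concentration of a ridge function's Fourier transform near a line is used for depth separations in \cite{ES}, and for learning with query access in \cite{Liu}. We have only random examples. Smoothed inputs were studied in \cite{KKM}, and our notion of general position is a form of robust Kruskal rank \cite{BCV}.

\subsection{Technical preliminaries}

\paragraph{Notation.} Write $\bar v_j=v_j/\norm{v_j}$ when $v_j\neq0$. Let $L_I=\spn\{v_j:j\in I\}$, let $V_I$ be the matrix with rows $(v_j)_{j\in I}$, and let $P_L$ be the orthogonal projection onto $L$. We extend $\ip\cdot\cdot$ bilinearly to complex vectors. A \emph{test function} is one of $1$, $\ip ax$, $\ip ax^2$ for a real unit vector $a$.

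\paragraph{Bounds.} The letter $C$ denotes constants that depend only on $r$, and $N$ is always larger than a suitable such constant. Constants hidden in exponents are absolute. Under Assumptions~\ref{as:norm} and~\ref{as:smooth}, the variables $\ip ax$, $h_j$ and $y$ have bounded sub-Gaussian norm. Running times count real arithmetic operations, elementary functions and eigendecompositions.

\paragraph{Hermite analysis.} If $\phi$ has normalized Hermite coefficients $\mu_n$, then for unit $a,a'$ and standard Gaussian $x$,
\begin{equation}\label{eq:hermite}
\E[\phi(\ip ax)\phi(\ip{a'}x)]=\sum_{n\ge0}\mu_n^2\ip a{a'}^n .
\end{equation}
For $\phi=\sigma$ we have $\sum\mu_n^2=\frac12$, and $\mu_n^2=\Theta(n^{-5/2})$ for even $n\ge2$. For $\phi=|\cdot|$ we have $\sum\mu_n^2=\sum n\mu_n^2=1$, and $\mu_n\ne0$ exactly when $n$ is even.

\section{Main results}

\subsection{Fine-tuning under an unknown input distribution}

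\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:norm} and~\ref{as:smooth} hold, let $S$ be any anchor set, and let $0<\delta<1$. Given $n=(d+\log\frac1\delta)N^{O(r^3)}$ examples, the algorithm of Section~\ref{sec:alg} runs in time $\operatorname{poly}(n)$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] there is an injection $\pi:\mathcal U\to[k]$ with $d_\pm(a,\bar v_{\pi(a)})\le N^{-10}$ for all $a\in\mathcal U$;
\item[(b)] for every $j\in S$ that is spanned by $S$, some $a\in\mathcal U$ has $d_\pm(a,\bar v_j)\le N^{-10}$;
\item[(c)] if $S$ spans every neuron, then $\norm{\hat f-f^*}\le1/N$.
\end{enumerate}
For every $\Delta$, all but at most $r$ elements of $S$ are spanned by $S$.
\end{theorem}

\subsection{Base models in general position}

Call $W$ \emph{$\kappa$-generic} if each row is at distance at least $\kappa$ from the span of any set of fewer than $2(r+1)^2$ other rows. Orthonormal rows are $1$-generic. The condition also allows $k\gg d$ and strongly correlated rows, as Theorem~\ref{thm:csq} illustrates.

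\begin{corollary}\label{cor:generic}
Let Assumptions~\ref{as:norm} and~\ref{as:smooth} hold with $b=0$ and with $x_0$ centered and log-concave. Suppose $W$ is $\frac{r+1}N$-generic and $|\lambda_j|\ge1/N$ for all $j$. Then, for every $\Delta$, Theorem~\ref{thm:main}(b) applies to all but at most $4r(r+1)$ neurons. If $r=1$, $k\ge9$ and the rows of $\Delta$ have equal norm, then Theorem~\ref{thm:main}(c) applies as well.
\end{corollary}

\begin{theorem}\label{thm:gauss}
Let Assumptions~\ref{as:norm} and~\ref{as:smooth} hold with $x_0=0$, $\rho=1$ and $b=0$. Let $W$ be $\kappa$-generic and $0<\varepsilon<1/2$. There is an algorithm with running time $(dk/\kappa\varepsilon)^{\operatorname{poly}(r)}$ that, for every $\Delta$ of rank at most $r$ and every $\lambda$, outputs a two-layer ReLU network $\hat f$ with $\norm{\hat f-f^*}\le\varepsilon$ with probability at least $0.99$.
\end{theorem}

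\subsection{A lower bound for correlational queries}

A CSQ with tolerance $\tau$ is a function $\phi$ with $\E\phi(x)^2\le1$. It is answered by any number within $\tau$ of $\E[y\phi(x)]$. We state the next result in the normalization of \cite{DC}. Halving all features puts it under Theorem~\ref{thm:gauss}.

\begin{theorem}\label{thm:csq}
Let $r=1$, let $k$ be even and large, and let $d\ge\sqrt k$. There is a $k^{-7}$-generic $W$ with unit rows such that the following holds for Gaussian inputs and noiseless labels. Consider the teachers
\[
f_u(x)=\frac1k\sum_{j=1}^k(-1)^j\,\sigma\bigl(\ip{w_j+u/\sqrt k}{x}\bigr),\qquad\norm u=1,\quad Wu=0.
\]
If an algorithm makes $Q$ CSQs of tolerance $\tau$ and learns every $f_u$ to error $k^{-5}$ with probability at least $1/2$, then $Q/\tau^2\ge e^{\Omega(\sqrt k)}$.
\end{theorem}

\section{Technical overview}

Consider rank one, so that $v_j=w_j+c_ju$. The Fourier transform of neuron $j$ lies on the line through $v_j$, and the learner does not know where that line is. But $y^2$ contains the product of neurons $1$ and $2$, whose Fourier transform fills the plane $\spn(v_1,v_2)$. This plane contains
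\[
c_2v_1-c_1v_2=c_2w_1-c_1w_2 ,
\]
which the learner can find by guessing two scalars. Far out along this vector, the transform of the product decays only polynomially, because ReLU has a kink. Every other term of $y^2$ is exponentially small there, because the inputs are smoothed and the two features are in general position. The term that survives is concentrated where both neurons switch on, and that set determines the plane.

Section~\ref{sec:freq} finds such frequencies for any rank, and Section~\ref{sec:demod} evaluates the Fourier coefficients at them. Section~\ref{sec:together} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lb} proves Theorem~\ref{thm:csq}. Corollary~\ref{cor:generic} and Theorem~\ref{thm:gauss} are proved in Appendix~\ref{app:more}.

\subsection{Frequencies at which the perturbation cancels}\label{sec:freq}

Any $r+1$ rows of $\Delta$ are linearly dependent. We need an approximate dependency in which every coefficient is large, so we choose a scale at which each coefficient is either large or negligible.

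\begin{lemma}\label{lem:freq}
Let $S$ be an anchor set.
\begin{enumerate}
\item[(a)] All but at most $r$ elements of $S$ are spanned by $S$.
\item[(b)] If $j$ is spanned by $S$, then $\beta$ in Definition~\ref{def:anchor} can be chosen with at most $r$ nonzero entries.
\item[(c)] If $j\in S$ is spanned by $S$, then there are $I\subseteq S$ and $t\in(\frac1R\mathbb Z)^I$ with $j\in I$, $|I|\le r+1$,
\[
R\le|t_l|\le R^{2r+2}\quad(l\in I),\qquad\text{and}\qquad\Bigl\lVert\sum_{l\in I}t_l\Delta_l\Bigr\rVert\le\frac{2(r+1)}R .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the rows $(\Delta_l)_{l\in S}$, choose a basis of their span with maximum volume, as in \cite{AK}. By Cramer's rule, every other row is a combination of these at most $r$ rows with coefficients in $[-1,1]$.

(b) Among the representations of least $\ell_1$ norm, take one with smallest support. Suppose its rows are dependent, and move $\beta$ along the dependency. The $\ell_1$ norm changes linearly until a coefficient vanishes, so by minimality it stays constant. This yields a smaller support, a contradiction.

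(c) By (b), $\sum_l\alpha_l\Delta_l=0$, where $\alpha_j=1$, all $|\alpha_l|\le N$, and at most $r$ other anchors appear. The $r+1$ intervals $[R^{-2s-2},R^{-2s})$, for $0\le s\le r$, are disjoint and do not contain $1$. So one of them contains no $|\alpha_l|$. For that $s$, each number $R^{2s+1}|\alpha_l|$ is either less than $1/R$ or lies in $[R,R^{2r+2}]$. Let $I$ consist of the indices of the second kind, and let $t_l$ be $R^{2s+1}\alpha_l$ rounded to the nearest multiple of $1/R$. Dropping or rounding an index changes the sum by at most $2/R$, since $\norm{\Delta_l}\le2$.
\end{proof}

\subsection{Conditioning on activation boundaries}\label{sec:demod}

For a set $I$ of at most $r+1$ anchors, let $\nu_I$ be the conditional law of $x$ given $h_I=0$. It is defined explicitly in Appendix~\ref{app:demod}. The conditioning fixes the component of $x$ in $L_I$ and leaves the smoothing noise in $L_I^\perp$ untouched. Hence the covariance $\Sigma_I$ of $\nu_I$ satisfies
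\begin{equation}\label{eq:gap}
\Sigma_IP_{L_I}=0,\qquad\Sigma_I\succeq\rho^2P_{L_I^\perp}.
\end{equation}
The next proposition is the core of the paper. It says that weighting the examples by $y^pe^{\ii\ip\theta x}$ simulates this conditioning, whatever the law of $x_0$ is.

\begin{proposition}\label{prop:demod}
Let $B\ge N^{600r}$, and let $I$ be a subset of an anchor set with $1\le p=|I|\le r+1$. Let $\theta=\sum_{j\in I}t_jv_j+e_0$, where $B\le|t_j|\le B^{2r+2}$ and $\norm{e_0}\le2(r+1)/B$. Define
\[
A=p!\,q_I(0)\prod_{j\in I}\frac{-\lambda_je^{-\ii t_jb_j}}{t_j^2}.
\]
Then $|A|\ge B^{-5(r+1)^2}$, and every test function $\psi$ satisfies
\[
\bigl|M_p(\theta,\psi)/A-\E_{\nu_I}\psi\bigr|\le B^{-0.9},\qquad|\E_{\nu_I}\psi|\le B^{0.01}.
\]
\end{proposition}

The offset $e_0$ may be much larger than $|A|$. This is what lets us use the approximate cancellation in Lemma~\ref{lem:freq}. The proof is in Appendix~\ref{app:demod} and rests on the following consequence of smoothing.

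\begin{lemma}\label{lem:decay}
Let $\psi$ be a product of at most three linear forms $\ip ax$ with $\norm a=1$, and let $\theta\in\R^d$.
\begin{enumerate}
\item[(a)] If $G$ depends only on $P_Lx$, then $|\E[G\psi e^{\ii\ip\theta x}]|\le C\norm G\exp(-\rho^2\dist(\theta,L)^2/4)$.
\item[(b)] If $u\in\R^d$ and $\norm u\le r+1$, then $|\E[\psi e^{\ip{u+\ii\theta}x}]|\le C\exp(-\rho^2\norm\theta^2/4)$.
\end{enumerate}
\end{lemma}

\subsection{From samples to the teacher model}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last sentence of the theorem is Lemma~\ref{lem:freq}(a). The algorithm examines $R^{O(r^2)}=N^{O(r^3)}$ frequencies. We may abort if $|\mathcal U|>k$, so that $|\mathcal D|=N^{O(r)}$. This gives the running time. Each batch is independent of the frequencies or functions on which it is used. By Lemma~\ref{lem:sample} and a union bound, we may therefore assume that Steps 1 and 2 estimate $M_p(\theta,\psi)$ within $R^{-6(r+1)^2}$ for all test functions, and that Step 3 has excess risk at most $7N^{-3}$.

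\emph{Step 1.} Let $j\in S$ be spanned, and take $I,t$ from Lemma~\ref{lem:freq}(c). The features in $I$ are independent by Definition~\ref{def:anchor}(ii), so $|I|\le d$. Thus the algorithm examines
\[
\theta=\sum_{l\in I}t_lw_l=\sum_{l\in I}t_lv_l-\sum_{l\in I}t_l\Delta_l .
\]
Proposition~\ref{prop:demod} applies with $B=R$, and the sampling error is at most $|A|/R$. So $\hat M_p(\theta,\psi)/A$ is within $2R^{-0.9}$ of $\E_{\nu_I}\psi$. The factor $A$ cancels in the definition of $\hat\Sigma$. Using $|\E_{\nu_I}\psi|\le R^{0.01}$, we obtain
\[
\eta\triangleq\norm{\hat\Sigma-\Sigma_I}_{\rm op}\le CR^{-0.88}.
\]
By \eqref{eq:gap} and Weyl's inequality, the eigenvalues of $\hat\Sigma$ on $\hat L^\perp$ are at least $N^{-2}-\eta$. Also $\norm{\hat\Sigma\bar v_j}\le\eta$. Therefore $\dist(\bar v_j,\hat L)\le2N^2\eta\le R^{-0.8}=T^{-2.4}$, and some candidate $a$ has $\norm{a-\bar v_j}\le T^{-2}$.

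\emph{Step 2.} For this candidate, $Ta$ is within $1/T$ of $t_jv_j$, where now $t_j=T/\norm{v_j}\in[T,NT]$. Proposition~\ref{prop:demod} with $B=T$ and $I=\{j\}$ gives $|M_1(Ta,1)|\ge1/(2N^4T^2)\ge2T^{-3}$. So $a$ is accepted.

Conversely, let $a$ be a unit vector with $\dist(a,\spn v_l)\ge T^{-1/2}$ for every $l$. Applying Lemma~\ref{lem:decay}(a) to each neuron gives $|M_1(Ta,1)|\le Ce^{-T/(4N^2)}$, so $a$ is rejected. Hence each accepted $a$ has $d_\pm(a,\bar v_{\pi(a)})\le\sqrt2\,T^{-1/2}$ for some index $\pi(a)$. Since $2\sqrt2<3$, the map $\pi$ is injective on $\mathcal U$. This proves (a). By maximality of $\mathcal U$, the direction of every spanned anchor is within $3T^{-1/2}+T^{-2}\le N^{-10}$ of $\mathcal U$. This proves (b).

\emph{Step 3.} Suppose every neuron is spanned. By (b), for each $l\in S$ there are $a_l\in\mathcal U$ and $s_l\in[-1,1]$ with $\norm{v_l-s_la_l}\le N^{-10}$. For any $j\in[k]$, Lemma~\ref{lem:freq}(b) gives
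\[
v_j=w_j+\sum_l\beta_l(v_l-w_l),
\]
where the sum is over at most $r$ anchors and $\norm\beta_1\le N$. Replace each $v_l$ by $s_la_l$, and round the coefficients and $b_j$ to the grid. As $\sigma$ is $1$-Lipschitz, this gives an element of $\mathcal D$ within $CN^{-3}$ of $\sigma(h_j)$. Since $\norm\lambda_1\le1$, some feasible combination is within $CN^{-3}$ of $f^*$. The noise is centered and independent, so $\norm{\hat f-f^*}^2\le CN^{-6}+7N^{-3}\le N^{-2}$.
\end{proof}

\subsection{Separation from correlational queries}\label{sec:lb}

\begin{proof}[Proof of Theorem~\ref{thm:csq}]
Let $\varphi_j=2\pi j/k$ and
\[
w_j=8^{-1/2}(\cos\varphi_j,\sin\varphi_j,\cos2\varphi_j,\sin2\varphi_j,\dots,\cos8\varphi_j,\sin8\varphi_j,0,\dots,0).
\]
Then $\ip{w_j}{w_l}=D(\varphi_j-\varphi_l)$, where $D(\varphi)=\frac18\sum_{n=1}^8\cos n\varphi$.

\emph{The base model is generic.} Let $j\notin J$ and $|J|\le7$. Write $z\prod_{l\in J}(z-e^{\ii\varphi_l})=\sum_{n=1}^8\gamma_nz^n$. The functional $x\mapsto\sum_n\gamma_n(x_{2n-1}+\ii x_{2n})$ has norm at most $2^7$ and vanishes at $w_l$ for $l\in J$. Its modulus at $w_j$ is at least $(4/k)^7/\sqrt8$. So $W$ is $k^{-7}$-generic.

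\emph{Different teachers are almost orthogonal.} Let $K(z)=(1+\frac1k)\sum_n\mu_n^2z^n$, where $\mu_n$ are the Hermite coefficients of $\sigma$. Then $|K|\le1$ on the unit disk. By \eqref{eq:hermite},
\[
\E[f_uf_{u'}]=\frac1k\sum_{j=1}^k(-1)^jK(\varrho(\varphi_j)),\qquad\varrho(\varphi)=\frac{D(\varphi)+\ip u{u'}/k}{1+1/k}.
\]
Suppose $|\ip u{u'}|\le\frac12$, and let $s=1/(16\sqrt k)$. On the strip $|\operatorname{Im}\varphi|\le s$ we have $|D|\le\cosh8s\le1+\frac1{4k}$, so $|\varrho|<1$. Thus $K\circ\varrho$ is analytic and bounded by one there, and its $n$th Fourier coefficient has modulus at most $e^{-|n|s}$. The alternating average is the sum of the coefficients at odd multiples of $k/2$. Hence $|\E[f_uf_{u'}]|\le4e^{-\sqrt k/32}$.

\emph{Each teacher is large.} Take $u=u'$. For $j\ne k$ we have $-57/64\le D(\varphi_j)\le1-k^{-2}$, where the lower bound uses $\cos\varphi+\cos2\varphi\ge-9/8$. So $|\varrho(\varphi_j)|\le1-1/(2k^2)$. Every Hermite degree contributes nonnegatively to $\norm{f_u}^2$. Degree $n=k^3$ contributes at least $\mu_n^2(1/k-e^{-k/2})$. Thus $k^{-9}\le\norm{f_u}^2\le1$.

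\emph{Counting.} We finish as in \cite{Sz}. By Hoeffding's inequality for random sign vectors, the last $d-16$ coordinates contain $m=\lfloor e^{\sqrt k/32}/4\rfloor$ unit vectors with pairwise inner products in $[-\frac12,\frac12]$. The Gram matrix of their teachers has operator norm at most $2$. So each query has correlation above $\tau$ with at most $2/\tau^2$ of them. These teachers are more than $2k^{-5}$ apart, so a hypothesis is accurate for at most one. Let the oracle answer zero whenever that is allowed. For each value of its random bits, the algorithm then succeeds on at most $2Q/\tau^2+1$ teachers. This number must be at least $m/2$.
\end{proof}

\section{Outlook}

A rank-$r$ perturbation leaves certain combinations of $r+1$ features unchanged, and powers of the label give access to those combinations. This makes fine-tuning tractable without randomness, orthogonality or Gaussian inputs.

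Several questions remain. We do not know whether the exponent $O(r^3)$ can be lowered to $O(r)$, or how far general position can be weakened. Our signal comes from the kink of the ReLU, so smooth activations and deeper networks need further ideas. Finally, Theorem~\ref{thm:csq} concerns queries that are linear in the label. It leaves open whether gradient descent on a loss involving higher powers of the label can match our guarantees.

\appendix

\section{Deferred proofs from Section~\ref{sec:demod}}

\subsection{Fourier decay from smoothing}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
For a polynomial $F$, a standard Gaussian vector $g$ and a complex vector $z$,
\begin{equation}\label{eq:shift}
\E[F(g)e^{\ip zg}]=e^{\ip zz/2}\,\E[F(g+z)].
\end{equation}
For real $z$ this is a change of variables, and both sides are entire in $z$.

(a) Let $\theta'=P_{L^\perp}\theta$ and $s=\rho\norm{\theta'}$. Condition on $x_0$ and $P_Lg$, which determine $G$. Apply \eqref{eq:shift} to $P_{L^\perp}g$ with $z=\ii\rho\theta'$. By Cauchy--Schwarz,
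\[
|\E[G\psi e^{\ii\ip\theta x}]|\le e^{-s^2/2}\,\E\bigl[|G|\,|\psi(x+\ii\rho^2\theta')|\bigr]\le C\norm G(1+s)^3e^{-s^2/2}\le C\norm Ge^{-s^2/4}.
\]

(b) Let $s=\rho\norm\theta$. Condition on $x_0$ and apply \eqref{eq:shift} with $z=\rho(u+\ii\theta)$. The modulus is at most
\[
e^{(\norm u^2-s^2)/2}\,\E\bigl[e^{\ip u{x_0}}\,|\psi(x+\rho^2(u+\ii\theta))|\bigr]\le C(1+s)^3e^{-s^2/2}\le Ce^{-s^2/4},
\]
by Cauchy--Schwarz and the sub-Gaussian tails of $x_0$.
\end{proof}

\subsection{Fourier coefficients of powers of the label}\label{app:demod}

We first define $\nu_I$. Write $P^\perp=P_{L_I^\perp}$. The rows of $V_I$ are independent, so for each $h\in\R^I$ there is a unique $z(h)\in L_I$ with $V_Iz(h)+b_I=h$. We have $x=z(h_I)+P^\perp x$. Given $x_0$, the vector $h_I$ is a nondegenerate Gaussian that is independent of $P^\perp x$. Let $\varphi(h\mid x_0)$ be its density, which is uniformly bounded. For a polynomial $\psi$, the signed measure $\E[\psi(x)\mathbf 1\{h_I\in\cdot\}]$ therefore has the continuous density
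\[
q_\psi(h)=\E\bigl[\varphi(h\mid x_0)\,\psi(z(h)+P^\perp x)\bigr].
\]
Taking $\psi=1$ gives $q_I$. Let $x_0'$ follow the law of $x_0$ reweighted by $\varphi(0\mid x_0)/q_I(0)$, independently of $g$. We define $\nu_I$ as the law of $z(0)+P^\perp(x_0'+\rho g)$. Then \eqref{eq:gap} is immediate, and $q_\psi(0)=q_I(0)\E_{\nu_I}\psi$.

\begin{proof}[Proof of Proposition~\ref{prop:demod}]
By Definition~\ref{def:anchor}, $|A|\ge N^{-p-1}B^{-2p(2r+2)}\ge B^{-5(r+1)^2}$.

\emph{Only one monomial matters.} Since the noise is independent,
\[
\E[y^p\mid x]=\sum_{m=0}^p\binom pm\E[\zeta^{p-m}]\sum_{j_1,\dots,j_m}\prod_{s=1}^m\lambda_{j_s}\sigma(h_{j_s}).
\]
The set $J=\{j_1,\dots,j_m\}$ contains $I$ only for the $p!$ orderings of $I$. For any other tuple, choose $j\in I\setminus J$. The set $J'=(I\cup J)\setminus\{j\}$ has at most $2r+1$ elements, so
\[
\dist(\theta,L_J)\ge\dist(\theta,L_{J'})\ge|t_j|\dist(v_j,L_{J'})-\norm{e_0}\ge B/N-1.
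\]
The product $\prod_s\sigma(h_{j_s})$ depends only on $P_{L_J}x$ and has norm at most $C$. The absolute values of the coefficients sum to at most $C$, because $\norm\lambda_1\le1$. By Lemma~\ref{lem:decay}(a), these tuples contribute at most $C\exp(-(B/N-1)^2/(4N^2))\le|A|/B$ to $M_p(\theta,\psi)$. Consequently
\begin{equation}\label{eq:reduce}
\Bigl|\frac{M_p(\theta,\psi)}A-\frac{X}{q_I(0)}\Bigr|\le\frac1B,\qquad
X\triangleq\E\Bigl[\psi(x)e^{\ii\ip{e_0}x}\prod_{j\in I}(-t_j^2)\,\sigma(h_j)e^{\ii t_jh_j}\Bigr].
\end{equation}

\emph{Each factor acts like a point mass at zero.} The function $\sigma(h)e^{-h}$ has the integrable Fourier transform $(1+\ii\omega)^{-2}$. Inverting it and shifting $\omega$ by $t$ gives
\[
-t^2\sigma(h)e^{\ii th}=\frac1{2\pi}\int_\R e^{(1+\ii\omega)h}\Bigl(\frac t{t-\omega+\ii}\Bigr)^2d\omega .
\]
The integral converges absolutely, and $\E[|\psi|e^{\sum_Ih_j}]<\infty$. So by Fubini's theorem,
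\[
X=\frac1{(2\pi)^p}\int_{\R^I}Q_{e_0}(\omega)\,\Gamma(\omega)\,d\omega,
\]
where
\[
Q_{e_0}(\omega)=\E\Bigl[\psi(x)\,e^{\ii\ip{e_0}x}\,e^{\sum_{j\in I}(1+\ii\omega_j)h_j}\Bigr],\qquad
\Gamma(\omega)=\prod_{j\in I}\Bigl(\frac{t_j}{t_j-\omega_j+\ii}\Bigr)^2 .
\]

We bound $Q_{e_0}$ by Lemma~\ref{lem:decay}(b), with $u=\sum_{j\in I}v_j$ and frequency $V_I^\top\omega+e_0$. Definition~\ref{def:anchor}(ii) gives $\norm{V_I^\top\omega}\ge\norm\omega_\infty/N$. Hence $\norm{V_I^\top\omega+se_0}^2\ge\norm\omega^2/(2pN^2)-1$ for $0\le s\le1$. Writing $\mathcal E(\omega)=\exp(-\norm\omega^2/(8pN^4))$, we get
\begin{equation}\label{eq:Q}
|Q_{e_0}|,\ |Q_0|\le C\mathcal E,\qquad|Q_{e_0}-Q_0|\le C\norm{e_0}\,\mathcal E .
\end{equation}
For the last bound, differentiate $Q_{se_0}$ in $s$. This inserts one more linear form, which Lemma~\ref{lem:decay} allows.

To bound $\Gamma$, note that $|t-\omega+\ii|$ and $|\omega-\ii|$ are both at least one for real $t,\omega$. So $|t|\le2|t-\omega+\ii|\,|\omega-\ii|$, and
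\[
\Bigl|\frac t{t-\omega+\ii}-1\Bigr|=\frac{|\omega-\ii|}{|t-\omega+\ii|}\le\frac{2(1+\omega^2)}{|t|}.
\]
Expanding the product of the $2p$ factors gives $|\Gamma(\omega)-1|\le C(1+\norm\omega^2)^{2p}/B$. Together with \eqref{eq:Q}, this yields
\[
\Bigl|X-\frac1{(2\pi)^p}\int Q_0\Bigr|\le\frac CB\int(1+\norm\omega^2)^{2p}\mathcal E(\omega)\,d\omega\le\frac{CN^{10p}}B .
\]

\emph{Conclusion.} The integrable function $Q_0$ is the Fourier transform of the continuous integrable function $e^{\sum_jh_j}q_\psi(h)$. Fourier inversion at $h=0$ gives
\[
\frac1{(2\pi)^p}\int Q_0=q_\psi(0)=q_I(0)\,\E_{\nu_I}\psi .
\]
Recall that $q_I(0)\ge1/N$, $p\le2r$ and $B\ge N^{600r}$. By \eqref{eq:reduce}, the total error is at most $CN^{10p+1}/B\le B^{-0.9}$. By \eqref{eq:Q}, we also have $|\E_{\nu_I}\psi|\le CN\int\mathcal E\le CN^{2p+1}\le B^{0.01}$.
\end{proof}

\section{Finite-sample analysis}

\begin{lemma}\label{lem:sample}
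Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Fix $\theta$ and $1\le p\le r+1$. With $(d+\log\frac1\delta)R^{O(r^2)}$ examples, $|\hat M_p(\theta,\psi)-M_p(\theta,\psi)|\le R^{-6(r+1)^2}$ for all test functions $\psi$ simultaneously.
\item[(b)] Fix $\mathcal D$. With $CN^6\log(2|\mathcal D|/\delta)$ examples, Step 3 has excess squared loss at most $7N^{-3}$ over the best feasible combination, even if the least-squares problem is solved only to accuracy $N^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Bernstein's inequality \cite{Ver}: an average of $n$ i.i.d.\ variables of sub-exponential norm at most $K$ deviates from its mean by more than $\eta\le K$ with probability at most $2e^{-\Omega(n\eta^2/K^2)}$.

(a) By Cauchy--Schwarz, truncating the labels changes the expectation by at most $C\Pr[|y|>R]^{1/2}\le Ce^{-R^2/C}$, which is negligible. After truncation, the real and imaginary parts of each summand have sub-exponential norm at most $CR^p$. Apply Bernstein's inequality for every $a$ in a $\frac14$-net of the sphere, which can be taken of size at most $9^d$. The maximum modulus of a real linear or quadratic form on the sphere is at most twice its maximum on the net.

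(b) For $\phi,\phi'\in\mathcal D$, the products $\phi\phi'$ and $y\phi$ have bounded sub-exponential norm. So all their empirical means are accurate to $N^{-3}$. The term $y^2$ of the loss does not depend on the coefficients. The rest of the empirical loss is accurate to $3N^{-3}$ on the whole $\ell_1$ ball. The excess loss is therefore at most $2\cdot3N^{-3}+N^{-3}$.
\end{proof}

\section{Additional details for base models in general position}\label{app:more}

\subsection{Existence of anchors}

\begin{lemma}\label{lem:bad}
Let $W$ be $\kappa$-generic, and put $\kappa'=\kappa/(r+1)$. Let $Z$ be the set of $j$ for which $v_j$ is at distance less than $\kappa'$ from the span of at most $2r+1$ other teacher features. Then $|Z|\le r(4r+3)$.
\end{lemma}

\begin{proof}
For $j\in Z$, choose a set $J_j\not\ni j$ of size at most $2r+1$ and coefficients with $\norm{v_j-\sum_{l\in J_j}\beta_{jl}v_l}<\kappa'$. Then $z_j=w_j-\sum_{l\in J_j}\beta_{jl}w_l$ is at distance less than $\kappa'$ from the row space $U$ of $\Delta$.

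Join $j,l\in Z$ by an edge if $l\in J_j$ or $j\in J_l$. Every subgraph has average degree at most $4r+2$, so the graph is $(4r+3)$-colorable. If $|Z|>r(4r+3)$, there is an independent set $Y$ of size $r+1$. As $\dim U\le r$, some $\gamma\in\R^Y$ with $\norm\gamma_\infty=1$ makes $z=\sum_{j\in Y}\gamma_jz_j$ orthogonal to $U$. Then $\norm z<(r+1)\kappa'=\kappa$.

On the other hand, $z$ is a combination of at most $2(r+1)^2$ rows of $W$. Since $Y$ is independent, the coefficient of $w_j$ is exactly $\gamma_j$ for $j\in Y$. One of these is $\pm1$, so $\norm z\ge\kappa$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose $b_I=0$ and $V_I$ has $p\le r+1$ independent rows. Then $q_I(0)\ge(2\pi)^{-p/2}e^{-p/(2\rho^2)}$. If $x_0$ is centered and log-concave, then $q_I(0)\ge1/C$ for every $\rho$.
\end{lemma}

\begin{proof}
Hadamard's inequality gives $\det(V_IV_I^\top)\le1$. Hence $\varphi(0\mid x_0)\ge(2\pi)^{-p/2}\exp(-\norm{P_{L_I}x_0}^2/(2\rho^2))$. The first claim follows from Jensen's inequality and $\E\norm{P_{L_I}x_0}^2\le p$.

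In the second case, $h_I$ is centered and log-concave, with $\E\norm{h_I}^2\le2p$. At least half its mass lies in the ball of radius $2\sqrt p$, so $\sup q_I\ge1/C$. Every centered log-concave density $q$ on $\R^p$ satisfies $q(0)\ge e^{-p}\sup q$ \cite{Fr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
By the two lemmas, $S=[k]\setminus Z$ is an anchor set. At most $r(4r+3)+r=4r(r+1)$ neurons fail to be spanned anchors. If $r=1$ and $k\ge9$, then $|S|\ge2$. Rows of equal norm in a rank-one matrix agree up to sign, so $S$ spans every neuron.
\end{proof}

\subsection{Learning the remaining neurons over Gaussian inputs}

Throughout this section $x\sim\mathcal N(0,I_d)$. The next lemma follows the moment method of \cite{CN,DK}. We include a proof because we need a version that starts from inexact moments.

\begin{lemma}\label{lem:narrow}
Let $m$ be bounded in terms of $r$. Let $f_0=\sum_{j=1}^m\alpha_j|\ip{a_j}x|$ with $\norm{a_j}=1$ and $|\alpha_j|\le1$, and put $H_l(f_0)=\sum_j\alpha_ja_j^{\otimes2l}$. Suppose we are given tensors with $\norm{\hat H_l-H_l(f_0)}_F\le\eta\le\frac12$ for $0\le l<2m$. Then in time $(d/\eta)^{O(m^3)}$ we can find $f_1$ of the same form with $\norm{f_1-f_0}^2\le C\eta^{1/(2m+1)}$.
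\end{lemma}

\begin{proof}
\emph{Matching the moments.} For $l\ge1$, flatten $\hat H_l$ to a matrix with $d$ rows. Let $K$ be the span of the top $m$ left singular vectors of all these matrices. The flattening of $H_l=H_l(f_0)$ has rank at most $m$. By the Eckart--Young theorem, applying $P_{K^\perp}$ to one mode of $H_l$ leaves Frobenius norm at most $2\eta$. Since $H_l$ is symmetric, $\norm{H_l-P_K^{\otimes2l}H_l}_F\le4l\eta$.

Extend $K$ to any subspace $K'$ of dimension $\min(d,\dim K+m)\le2m^2$. Some orthogonal map fixes $K$ pointwise and sends every $a_j$ into $K'$. This map fixes $P_K^{\otimes2l}H_l$, so it changes $H_l$ by at most $8l\eta$. Now enumerate the networks of width $m$ with directions in an $\eta$-net of the unit sphere of $K'$ and coefficients in an $\eta$-net of $[-1,1]$. Let $f_1$ minimize $\max_{l<2m}\norm{H_l(f_1)-\hat H_l}_F$. By the above, $\norm{H_l(f_1)-H_l(f_0)}_F\le C\eta$ for $l<2m$.

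\emph{Moments control the error.} Reusing notation, write $f_1-f_0=\sum_{j=1}^{2m}\alpha_j|\ip{a_j}x|$. Fix $j'$ and let $s_j=\ip{a_j}{a_{j'}}^2\in[0,1]$. Then $|\sum_j\alpha_js_j^l|\le C\eta$ for $l<2m$. Let $D\ge1$ and $l\le D$. By Newton interpolation, $s^l$ agrees at the points $s_1,\dots,s_{2m}$ with
\[
\sum_{n<2m}\gamma_n\prod_{j\le n}(s-s_j),\qquad\text{where}\quad|\gamma_n|\le\binom ln\le D^{2m}.
\]
Hence $|\sum_j\alpha_js_j^l|\le C\eta D^{2m}$. By \eqref{eq:hermite} for $\phi=|\cdot|$, and because $\sum_{l>D}\mu_{2l}^2\le1/D$,
\[
\norm{f_1-f_0}^2=\sum_l\mu_{2l}^2\sum_{j,j'}\alpha_j\alpha_{j'}\ip{a_j}{a_{j'}}^{2l}\le C(\eta D^{2m}+1/D).
\]
Take $D=\eta^{-1/(2m+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Since $\sigma(z)=(z+|z|)/2$,
\[
f^*(x)=\ip{\E[yx]}x+\sum_{j:\,v_j\ne0}\alpha_j|\ip{\bar v_j}x|,\qquad\alpha_j=\lambda_j\norm{v_j}/2.
\]
We estimate the linear part by an empirical mean, to error $\varepsilon/3$. It remains to learn the even part. Take $Z$ and $\kappa'$ from Lemma~\ref{lem:bad}, and set
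\[
m=2r(4r+3)+r,\qquad\eta=(\varepsilon/C_1)^{4m+2},\qquad s=(k/\eta\kappa')^3,\qquad N=\lceil s^4\rceil,
\]
where $C_1$ is a large constant depending on $r$.

\emph{Directions.} By Lemmas~\ref{lem:bad} and~\ref{lem:cover}, $S=\{j\notin Z:|\lambda_j|\ge1/N\}$ is an anchor set. Run Steps 1 and 2, and let $\mathcal U,\pi$ be as in Theorem~\ref{thm:main}. For $j\notin Z$, the vector $\bar v_j$ is at distance at least $\kappa'>2N^{-10}$ from the line through any other feature. So the image of $\pi$ contains every spanned anchor, and hence all but at most $r$ anchors.

\emph{Weights.} For $a\in\mathcal U$, use fresh examples to estimate
\[
-\sqrt{\pi/2}\;s^2\,\E[y\cos(s\ip ax)]
\]
within $1/s$. Clip the result to $[-1,1]$ and call it $\hat\alpha_a$. We claim that $|\hat\alpha_a-\alpha_j|\le C/s$ whenever $j=\pi(a)\notin Z$. Replacing $a$ by $\pm\bar v_j$ changes the displayed quantity by at most $Cs^3/N\le C/s$. The linear part contributes nothing, by parity. The other neurons contribute at most $Cs^2e^{-(s\kappa')^2/4}\le C/s$, by Lemma~\ref{lem:decay}(a). Finally, for $z\sim\mathcal N(0,1)$, three integrations by parts give $\E[|z|\cos sz]=-\sqrt{2/\pi}\,s^{-2}+O(s^{-3})$. This proves the claim.

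\emph{Residual.} Let $y'=y-\sum_{a\in\mathcal U}\hat\alpha_a|\ip ax|$. Write the even part of $\E[y'\mid x]$ as $f_0+f_{\rm err}$. Here $f_0$ collects the neurons in $Z$, the subtracted terms with $\pi(a)\in Z$, and the anchors outside the image of $\pi$. These are at most $m$ terms, with coefficients in $[-1,1]$. Every other neuron either has $|\lambda_j|<1/N$ or has been cancelled up to error $C/s$. So $\norm{f_{\rm err}}\le Ck/s\le\eta$.

Let $\mathrm{He}_n(x)$ be the Hermite tensor of order $n$. For unit $a$ we have $\E[|\ip ax|\,\mathrm{He}_{2l}(x)]=\sqrt{(2l)!}\,\mu_{2l}\,a^{\otimes2l}$, where $\mu_{2l}\ne0$. Odd functions are orthogonal to $\mathrm{He}_{2l}$, and $\norm{\E[f_{\rm err}\mathrm{He}_{2l}]}_F\le\sqrt{(2l)!}\,\eta$. By Chebyshev's inequality, $d^{O(m)}\operatorname{poly}(k/\eta)$ fresh examples $(x,y')$ therefore determine all $H_l(f_0)$ with $l<2m$ to Frobenius error $C\eta$. Lemma~\ref{lem:narrow} returns $f_1$ with $\norm{f_1-f_0}\le C\eta^{1/(4m+2)}\le\varepsilon/3$.

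Output the sum of the estimated linear part, $\sum_a\hat\alpha_a|\ip ax|$, and $f_1$. This is a two-layer ReLU network, and its error is at most $2\varepsilon/3+\eta\le\varepsilon$. Each of the four sampling stages can be given failure probability $1/400$, and each stage takes time $(dk/\kappa\varepsilon)^{\operatorname{poly}(r)}$.
\end{proof}

\end{document}
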